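# Smoothness Decides the Sample Complexity of Tuning Kernel Regression Across Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

The two Elastic Net coefficients of a kernel regressor can be tuned from $O(m/\epsilon^2)$ problem instances with $m$ training points each, whatever the kernel. This paper asks how the true cost depends on the kernel. Consider a stationary kernel $\psi(|x-x'|)$ on an interval, with a smooth decaying profile $\psi$. We show that the pseudo-dimension of the validation loss class is always $\Theta(m)$, while the sample complexity is decided by a single derivative. Under the absolute error of clipped predictions, it is $\Theta(m/\epsilon^2)$ if $\psi'(0)=0$ and $\Theta(\log m/\epsilon^2)$ otherwise. Under squared error, the dependence on $m$ is the same. Thus the Gaussian and Matérn-$3/2$ kernels need exponentially more instances than the Laplace kernel. We also prove the linear lower bound for every analytic kernel of infinite rank, in any input dimension. Finally, a polynomial lower cutoff on the $\ell_1$ coefficient makes the cost logarithmic for every bounded kernel.

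## 1 Introduction

Sparse kernel regression combines a non-linear model with the selection of a few representative training points. Given a kernel $k$ and a training set $T=(x_i,y_i)_i$ with Gram matrix $K$, the formulation of Roth [2], with a ridge term added, computes

$$\beta_\lambda\in\operatorname*{argmin}_\beta\ \tfrac12\|y-K\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2,\qquad f^T_\lambda=\sum_i(\beta_\lambda)_i\,k(\cdot,x_i).\tag{1}$$

When many related datasets are available, $\lambda=(\lambda_1,\lambda_2)$ can be learned across them. Balcan, Nguyen and Sharma [1] showed that for linear regression with $p$ features, the resulting loss class has pseudo-dimension $\Theta(p)$. Using $K$ as the design matrix, they deduced an $O(m)$ bound for (1) with $m$ training points [1, Corollary 3.6].

That bound is the same for all kernels, and it comes with no lower bound. The lower bound for linear regression chooses every entry of the design matrix. In (1) the kernel is fixed in advance, and on the line only $m$ numbers determine the whole matrix. One might therefore expect familiar kernels to be much easier than the worst case. Which kernels are actually hard to tune?

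Our contributions are:

- We prove that $\Theta(m/\epsilon^2)$ instances are necessary and sufficient for every smooth strictly positive definite kernel, already with univariate inputs and one validation point (Theorem 3.3). For analytic kernels this gives a dichotomy between finite and infinite rank (Corollary 3.5).

- We extend the linear lower bound to differentiable kernels of finite smoothness, including Matérn-$3/2$ and Matérn-$5/2$. We also show that kernels with a cusp, such as the Laplace kernel, have pseudo-dimension $\Theta(m)$ (Theorem 3.4).

- We show that kernels with a cusp nevertheless have sample complexity $\Theta(\log m/\epsilon^2)$ on an interval, with no restriction on $\lambda$. This completes the classification (Theorem 4.4).

- We give an $O(\log(m/\lambda_{\min})/\epsilon^2)$ guarantee for every bounded kernel when $\lambda_1\ge\lambda_{\min}$ (Theorem 4.5).

### 1.1 Related work

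**Tuning regression across instances.** The problem was introduced in [3], and the closest result to ours is the kernel bound of [1]. Later work gives distribution-dependent bounds for linear models [4], pseudo-dimension bounds for piecewise polynomial objectives [5, 6], and computational hardness for the LASSO [7]. We know of no earlier lower bound for (1) with a prescribed kernel, and of no separation between kernels.

**Long regularization paths.** Exponentially long paths are known for the LASSO [8] and the SVM [9], on data whose dimension grows with the sample size. Our construction for smooth kernels uses the Klee–Minty cube. Its exponential parametric behavior is due to Murty [10] and Gärtner et al. [11]. The new step is to realize this cube inside an arbitrary smooth kernel, with bounded labels and a constant margin.

**Kernel interpolation.** When the inputs are contracted to a point, kernel interpolants tend to polynomials [12] or splines [13]. We use these *flat limits*, with matrix expansions in the style of [14]. The spline problem we obtain is a form of locally adaptive regression splines [15]. Stability of interpolation in the supremum norm has been proved for quasi-uniform nodes [16], for certain Sobolev kernels on intervals [17], and for the Brownian bridge kernel with arbitrary nodes [18]. Lemma 4.2 supplies the version we need.

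## 2 Problem setting

All kernels are symmetric and positive semidefinite. The *rank* of $k$ is the dimension of the span of the functions $k(\cdot,x)$. A problem instance $P$ consists of a training set $T$ with at most $m$ points and a finite validation set. Inputs may repeat, and $m\ge2$.

The search space is $\Lambda=(0,\infty)\times[0,\infty)$. The function $f^T_\lambda$ is unique, and its values are continuous in $\lambda$ (Appendix C.1). Our results hold equally for the open quadrant and for the pure LASSO $\lambda_2=0$.

Let $\mathcal H_{\rm KER}$ be the class, indexed by $\lambda$, that maps $P$ to the mean squared error of $f^T_\lambda$ on the validation set. To discuss sample complexity we need bounded losses. We then take all labels in $[-1,1]$ and write $[u]$ for $u$ clipped to $[-1,1]$. Let $h(\lambda,P)$ be the validation average of $|y'-[f^T_\lambda(x')]|$.

**Definition 1** (Sample complexity). *$N_k(m,\epsilon)$ is the least $N$ for which some learner, given $N$ i.i.d. instances from any distribution $\mathcal D$, outputs $\hat\lambda$ with*

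$$\mathbb E\,\mathbb E_{P\sim\mathcal D}\,h(\hat\lambda,P)\le\inf_\lambda\mathbb E_{P\sim\mathcal D}\,h(\lambda,P)+\epsilon.$$

*We define $N_k^{\rm sq}$ in the same way for the loss $(y'-[f^T_\lambda(x')])^2$.*

All our upper bounds are achieved by ERM. The full classification concerns the following kernels.

**Assumption 1** (Regular profile). *Inputs lie in a compact interval $I$ of positive length. The kernel $k(x,x')=\psi(|x-x'|)$ is positive semidefinite on $\mathbb R$, where $\psi\in C^\infty[0,\infty)$ is nonzero and tends to $0$ at infinity.*

Derivatives at $0$ are one-sided. The Gaussian, rational quadratic, Laplace and half-integer Matérn kernels all qualify. We say that $k$ has a *cusp* if $\psi'(0)\ne0$.

## 3 Tight pseudo-dimension bounds for a fixed kernel

In this section we construct instances whose predictions read off the bits of $\lambda_1$, and we derive lower bounds from them.

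### 3.1 From margins to sample complexity

**Definition 2** (Shattering with a margin). *A kernel shatters $n$ instances of size $m$ with margin $\gamma\in(0,1]$ if there are training sets $T_1,\dots,T_n$, each with at most $m$ points and labels in $[-1,1]$, and inputs $x_1^*,\dots,x_n^*$ with the following property. For every $\omega\in\{\pm1\}^n$, some $\lambda=(\lambda_1,0)$ satisfies $\omega_jf^{T_j}_\lambda(x_j^*)>\gamma$ for all $j$.*

By continuity, these inequalities persist for small $\lambda_2>0$.

**Lemma 3.1.** *In this situation $\operatorname{Pdim}(\mathcal H_{\rm KER})\ge n$. For $\epsilon\le\gamma/4$, we also have $N_k(m,\epsilon)\ge\gamma^4n/(32\epsilon^2)$ and $N_k^{\rm sq}(m,\epsilon)\ge\gamma n/2$.*

### 3.2 Upper bound

The following is the bound of [1], with a routine refinement for finite rank.

**Lemma 3.2.** *Let $k$ have rank $R\le\infty$, and put $d=\min\{m,R\log m\}$. Then $\operatorname{Pdim}(\mathcal H_{\rm KER})=O(d)$, and both sample complexities are $O(d/\epsilon^2)$.*

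Lemmas 3.1 and 3.2 are proved in Appendix B.1.

### 3.3 Lower bound

**Theorem 3.3.** *Let $k$ be a $C^\infty$ kernel on an open interval, of rank at least $3n+4$ on every open subinterval. Then $k$ shatters $n$ instances of size $3n+4$ with margin $1$.*

*Proof Sketch.* For tightly clustered inputs, the eigenvalues of $K$ are widely separated. In a suitable range of $\lambda_1$, problem (1) then behaves like a linear program that fixes the low moments of $\beta$. For inputs proportional to $\pm q^{-l}$, the feasible region tends to a Klee–Minty cube as $q\to0$. The $\ell_1$ norm acts on the slowest coordinate of the cube, and a prediction outside the cluster reads the fastest one. Extra inputs let the lowest moments vanish, which makes the labels smaller than this prediction. Appendix B.2 gives the full proof. $\square$

For kernels of finite smoothness, only finitely many eigenvalues separate, so a different construction is needed.

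**Theorem 3.4.** *Under Assumption 1, suppose that the first nonzero odd derivative of $\psi$ at $0$ has order $2r-1$. Then $k$ shatters $n$ instances of size $4rn+r$ with some positive margin. If $r\ge2$, the margin can be taken to be $1$.*

*Proof Sketch.* The flat limit is a spline problem. We arrange the spline as a chain of blocks, each communicating with the next through one function value. Activating a knot in a block reverses the sign of the transmitted signal, so each block folds the path in two. The signal decays exponentially along the chain. For $r\ge2$ the spline extrapolates as a non-constant polynomial, which restores its size. Appendix B.3 gives the full proof. $\square$

### 3.4 Analytic kernels in any dimension

**Corollary 3.5.** *Let $k$ be real-analytic on a connected open subset of $\mathbb R^p$. If its rank is infinite, then $\operatorname{Pdim}(\mathcal H_{\rm KER})=\Theta(m)$ and $N_k(m,\epsilon)=\Theta(m/\epsilon^2)$ for $m\ge7$ and $\epsilon\le1/4$, with absolute constants. If its rank is $R<\infty$, they are $O(R\log m)$ and $O(R\log m/\epsilon^2)$.*

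*Proof.* The upper bounds are Lemma 3.2. For infinite rank, take $m$ linearly independent functions $k(\cdot,z_i)$. By analyticity they are independent on a ball, so their evaluation matrix at some $m$ points of the ball is invertible.

Approximate a path through these points by a polynomial curve $c$ in the ball, closely enough to preserve invertibility. The analytic functions $k(c(\cdot),z_i)$ are then independent on every subinterval. Hence $k(c(t),c(t'))$ has rank at least $m$ on every subinterval. Apply Theorem 3.3 and Lemma 3.1. $\square$

## 4 Hyperparameter tuning for kernels with a cusp

For $r=1$, Theorem 3.4 gives a linear pseudo-dimension but no fixed margin. We now show that the sample complexity in this case is exponentially smaller.

### 4.1 Stability of fitted values and predictions

For any kernel, the fitted values on the training inputs have small metric entropy.

**Lemma 4.1.** *Fix $N$ training sets of size at most $m$ with labels in $[-1,1]$. Let $d(\lambda,\lambda')^2$ be the average over them of $\|K(\beta_\lambda-\beta_{\lambda'})\|_2^2$. For $\alpha\in(0,1]$, the space $\Lambda$ is a union of $O(m^5/\alpha^8)$ sets of $d$-diameter at most $5\alpha$.*

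The difficulty in Section 3 therefore comes from passing from fitted values to predictions. A cusp makes this passage stable, however the inputs are placed.

**Lemma 4.2.** *Let $k$ satisfy Assumption 1 and have a cusp. There is $C=C(\psi,I)$ such that, for every finite $X\subset I$, every $f\in\operatorname{span}\{k(\cdot,x):x\in X\}$ satisfies $\sup_I|f|\le C\max_X|f|$.*

The proofs are in Appendices C.1 and C.2.

### 4.2 Learning guarantees and the classification

**Theorem 4.3.** *Let $k$ satisfy Assumption 1 and have a cusp. Then $k$ shatters $n$ instances of size $2^{O(n)}$ with an absolute constant margin.*

*Proof Sketch.* We replicate the inputs of the chain from Theorem 3.4 and attach a distant input of small multiplicity. The long final piece of the spline amplifies the signal. Appendix C.3 gives the full proof. $\square$

We can now state the main result.

**Theorem 4.4.** *Under Assumption 1, $\operatorname{Pdim}(\mathcal H_{\rm KER})=\Theta(m)$. For all sufficiently large $m$ and all $\epsilon$ below an absolute constant,*

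$$N_k(m,\epsilon)=\begin{cases}\Theta(m/\epsilon^2)&\text{if }\psi'(0)=0,\\[2pt] \Theta(\log m/\epsilon^2)&\text{if }\psi'(0)\ne0.\end{cases}$$

*The constants depend only on $\psi$ and $I$. The same upper bounds hold for $N_k^{\rm sq}$, with lower bounds $\Omega(m)$ and $\Omega(\log m)$ respectively.*

*Proof.* If all odd derivatives of $\psi$ vanish at $0$, then $k$ is $C^\infty$. It is strictly positive definite (Appendix A), so Theorem 3.3 applies. Otherwise Theorem 3.4 applies, and $r\ge2$ exactly when $\psi'(0)=0$. With Lemmas 3.1 and 3.2, this settles the pseudo-dimension and the first case.

Now suppose $k$ has a cusp. Both losses are $4$-Lipschitz in the prediction. By Lemma 4.2, the empirical $L_2$ distance between the losses at $\lambda$ and $\lambda'$ is at most $4C\,d(\lambda,\lambda')$. Lemma 4.1 and Dudley's bound give Rademacher complexity $O(\sqrt{\log m/N})$. The lower bounds follow from Theorem 4.3 and Lemma 3.1. $\square$

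### 4.3 An extension to arbitrary bounded kernels

**Theorem 4.5.** *Let $k$ be a kernel on any set, with $k(x,x)\le1$. If the search space is $[\lambda_{\min},\infty)\times[0,\infty)$ with $0<\lambda_{\min}\le1$, then both sample complexities are $O(\log(m/\lambda_{\min})/\epsilon^2)$.*

*Proof.* Comparison with $\beta=0$ gives $\|\beta_\lambda\|_1\le m/(2\lambda_{\min})$. Put $\Delta=\beta_\lambda-\beta_{\lambda'}$. By the reproducing property,

$$\|f^T_\lambda-f^T_{\lambda'}\|_\infty^2\le\Delta^\top K\Delta\le\frac m{\lambda_{\min}}\|K\Delta\|_2.$$

The squared empirical $L_2$ distance between the losses is therefore at most $16m\,d(\lambda,\lambda')/\lambda_{\min}$. Apply Lemma 4.1 and Dudley's bound. $\square$

In particular, any family of instances that forces a linear cost must use exponentially small values of $\lambda_1$.

## 5 Conclusion and future work

For regular stationary kernels on an interval, the pseudo-dimension bound of [1] is always tight. The number of instances needed for tuning is nevertheless linear or logarithmic in $m$, according to whether the kernel is differentiable.

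Three questions remain open. For squared error, we have determined the dependence on $m$ but not on $\epsilon$. Lemma 4.2 is univariate, so the sample complexity of the Laplace kernel in higher dimensions is unknown. Finally, Matérn kernels whose order is not a half-integer fall outside Assumption 1.

## A Classical results

**Generalization** [19, 20]. For a bounded loss class, the expected excess risk of ERM is at most a constant times the expected Rademacher complexity. By Dudley's bound, the empirical Rademacher complexity is $O(N^{-1/2}\int\sqrt{\log\mathcal N(\alpha)}\,d\alpha)$, where $\mathcal N$ is the empirical $L_2$ covering number. In particular, it is $O(\sqrt{\operatorname{Pdim}/N})$. Composition with $L$-Lipschitz maps multiplies it by at most $L$.

**The Goldberg–Jerrum bound** [21]. Suppose a class has two real parameters. Suppose each threshold test can be decided by arithmetic and sign tests, using rational functions of degree at most $\Delta$ in the parameters and testing at most $S$ distinct ones. Then the pseudo-dimension is $O(\log(\Delta S))$.

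**Kernels.** For a $C^\infty$ kernel, $x\mapsto k(\cdot,x)$ is a $C^\infty$ map into the reproducing kernel Hilbert space [22, Section 4.3].

Under Assumption 1, Bochner's theorem gives $\psi(|t|)=\int e^{it\upsilon}d\mu(\upsilon)$. The measure $\mu$ has no atoms, because $\psi\to0$. If a finite signed measure $\beta$ on $I$ satisfies $\iint k\,d\beta\,d\beta=\int|\hat\beta|^2d\mu=0$, then the entire function $\hat\beta$ has uncountably many zeros. Hence

$$\iint k\,d\beta\,d\beta=0\quad\Longrightarrow\quad\beta=0.\tag{2}$$

**Distance matrices** (Micchelli; see [14, Lemma 2.1]). For distinct reals $\xi_a$, the matrix $(-1)^r(|\xi_a-\xi_b|^{2r-1})_{a,b}$ is positive definite on the vectors $\beta$ with $\sum_a\beta_a\xi_a^l=0$ for $0\le l<r$.

## B Lemmas and proof details for Section 3

### B.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Give instance $j$ the single validation point $(x_j^*,-Y)$, where $Y$ exceeds the absolute values of the finitely many predictions involved. Its squared error exceeds $Y^2$ exactly when the prediction is positive. So the pseudo-dimension is at least $n$.

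Next, draw $\omega$ uniformly. Let $\mathcal D_\omega$ pick $j$ uniformly and label $x_j^*$ by a random sign with mean $\alpha\omega_j$. Write $F_j(\lambda)=[f_\lambda^{T_j}(x_j^*)]$. The absolute risk is $1-\frac\alpha n\sum_j\omega_jF_j(\lambda)$, and its infimum is at most $1-\alpha\gamma$.

For $\alpha\le1/2$, flipping $\omega_j$ changes the law of the sample by KL divergence at most $4\alpha^2N/n$. Pinsker's inequality gives $\mathbb E\,\omega_jF_j(\hat\lambda)\le\alpha\sqrt{2N/n}$. The expected excess risk is thus at least $\alpha(\gamma-\alpha\sqrt{2N/n})$. Taking $\alpha=2\epsilon/\gamma$ gives the bound on $N_k$.

For squared error take $\alpha=1$. The best risk is at most $(1-\gamma)^2\le1-\gamma$. An index absent from the sample has expected loss at least $1$, so the learner's expected risk is at least $1-N/n$. Hence $N\ge(\gamma-\epsilon)n$. $\square$

*Proof of Lemma 3.2.* Any shattering can be made strict by moving its thresholds, so by continuity we may assume $\lambda_2>0$.

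The signs of $\beta_\lambda$ are then found by comparing the entries of $K(y-K\beta_\lambda)/\lambda_1$ with $\pm1$. This vector lies in a space of dimension at most $R$. Counting the faces of an arrangement of $2m$ hyperplanes, at most $S=\min\{3^m,(4m+1)^R\}$ sign patterns occur.

For a pattern with support $\mathcal E$ and signs $\sigma$, the candidate solution is $(K_{\mathcal E}^\top K_{\mathcal E}+2\lambda_2I)^{-1}(K_{\mathcal E}^\top y-\lambda_1\sigma)$. Its optimality is decided by $O(m)$ rational inequalities of degree $O(m)$. The Goldberg–Jerrum bound gives pseudo-dimension $O(\log(mS))=O(d)$, both for $\mathcal H_{\rm KER}$ and for the predictions $(T,x)\mapsto f_\lambda^T(x)$.

Clipping is monotone and the losses are Lipschitz. So for one validation point, the Rademacher complexity is $O(\sqrt{d/N})$. The loss on a larger validation set is the expected loss at a random point of that set, and Jensen's inequality gives the same bound. $\square$

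### B.2 Proof of Theorem 3.3

Put $p=2n+4$. For instance $j\in\{1,\dots,n\}$, put $L=p-1-j\ge n+3$ and $M=p+j\le3n+4$.

**Step 1:** A Klee–Minty cube from moment constraints.

Use the $M$ indices $(l,+)$ for $0\le l<p$ and $(l,-)$ for $L<l<p$. For $q\in(0,1)$, define nodes $\xi$ and a change of variables $\beta\leftrightarrow w$ by

$$\xi_{l,\pm}=\pm q^{-l},\qquad\beta_{l,\pm}=(\pm1)^lq^{l(l-1)/2}w_{l,\pm}.$$

Let $S_l=w_{l,+}+w_{l,-}$ and $Z_l=w_{l,+}-w_{l,-}$, with missing coordinates equal to zero. Then

$$q^{i(i+1)/2}\sum_a\beta_a\xi_a^i=\sum_{l,\pm}(\pm1)^{i-l}q^{(i-l)(i-l+1)/2}w_{l,\pm}.\tag{3}$$

As $q\to0$, the linear form (3) tends to $(Aw)_i:=S_i+Z_{i+1}$ for $0\le i<p$. For $i=p$, the form divided by $q$ tends to $Z_{p-1}$. The matrix $A$ has full row rank.

Let $g_i=0$ for $i<L$ and $g_i=3^{p-1-i}$ for $L\le i<p$. Let $\mathcal O$ be the orthant given by $w_{l,\pm}\ge0$ for $l\ge L$ and $(-1)^{L-l}w_{l,+}\ge0$ for $l<L$. Put $\Pi=\{w\in\mathcal O:Aw=g\}$.

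The polytope $\Pi$ is parametrized by $Z_{L+1},\dots,Z_{p-1}$, subject to

$$|Z_l|\le g_l-Z_{l+1}\qquad(L<l<p).$$

Indeed, the constraints with indices above $l$ imply $|Z_{l+1}|\le\sum_{i>l}g_i<g_l/2$ for $l\ge L$. So the remaining coordinates $w_{l,+}=(-1)^{L-l}(g_L-Z_{L+1})$, $l\le L$, automatically have the required signs. Setting all the parameters to zero gives a point $\bar w\in\Pi$ in the interior of $\mathcal O$.

Let $\sigma$ be the sign vector of $\beta$ on that interior. For $s\in(-1,1)$ define the linear form

$$\ell_s(w)=\frac s2\,\sigma^\top\beta-\sum_{h=2}^j2^{1-h}Z_{L+h}.$$

On $\Pi$ we have $\sigma^\top\beta\to|w_{0,+}|+|w_{1,+}|=2(g_L-Z_{L+1})$. Minimizing the limit of $\ell_s$ over $\Pi$ therefore means maximizing $sZ_{L+1}+\sum_{h\ge2}2^{1-h}Z_{L+h}$.

Maximize over $Z_{L+1},Z_{L+2},\dots$ in turn. When its turn comes, $Z_{L+h}$ has coefficient $2^{1-h}s_h$, where

$$s_1=s,\qquad s_{h+1}=1-2|s_h|.$$

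Thus every optimum has $Z_{p-1}=\operatorname{sign}s_j$, provided $s_j\ne0$.

Given $\omega$, set $s_n=\omega_n/2$ and $s_h=\omega_h(1-s_{h+1})/2$ for $h<n$. This gives an $s\in(-1,1)$ with $\operatorname{sign}s_j=\omega_j$ for every $j$. We use only these $2^n$ values of $s$.

**Step 2:** Expanding the kernel.

Let $\phi(x)=k(\cdot,x)$. Let $d\le3n+4$ be maximal such that $\phi,\dots,\phi^{(d-1)}$ are independent at some point, which we take to be $0$. If $d<3n+4$, then near $0$ the map $\phi$ solves a linear ODE of order $d$ with continuous scalar coefficients. It then stays in a $d$-dimensional space, contradicting the rank assumption. So $d=3n+4$.

Gram–Schmidt applied to these derivatives gives orthonormal functions $e_l(x)=c_lx^l+O(x^{l+1})$ with $c_l>0$. The part of $\phi(x)$ orthogonal to $e_0,\dots,e_{l-1}$ is $O(|x|^l)$. Fix a small $x^*>0$ such that $\kappa_l:=c_le_l(x^*)>0$ for all $l<d$.

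Take the training inputs $\eta\xi_a$, and let $v_l=(e_l(\eta\xi_a)/(c_l\eta^l))_a=(\xi_a^l)_a+O(\eta)$. From here on, constants in $O(\cdot)$ may depend on $k,n,q$ but not on $\eta$. We have

$$K=\sum_{l<p}c_l^2\eta^{2l}v_lv_l^\top+O(\eta^{2p}),\qquad k_*:=(k(x^*,\eta\xi_a))_a=\sum_{l\le p}\kappa_l\eta^lv_l+O(\eta^{p+1}).\tag{4}$$

Also $K\succeq\sum_{l<M}c_l^2\eta^{2l}v_lv_l^\top$, so $\|K^{-1}\|=O(\eta^{2-2M})$.

We now let $q\to0$. We choose $\eta=\eta(q)$ so small that each of the finitely many terms $O(\eta^c)$ with $c>0$ in this proof tends to zero. The same $q$ and $\eta$ serve all $j$.

**Step 3:** Approximating the linear program.

Put $(A_\eta w)_i=q^{i(i+1)/2}\langle v_i,\beta\rangle$ for $i<p$, so that $A_\eta\to A$. Obtain $g_\eta$ from $g$ by changing coordinate $L-1$ so that

$$\sum_{l<p}\kappa_l\eta^lq^{-l(l+1)/2}(g_\eta)_l=0.\tag{5}$$

The change is $O(\eta)$. Since $A$ has full row rank, every point of $\Pi\cap\operatorname{int}\mathcal O$ is a limit of solutions of $A_\eta w=g_\eta$ in $\mathcal O$. Choose such solutions $w^0\to\bar w$, with corresponding vectors $\beta^0$. Define

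$$\tau=\eta^{4p-1},\qquad E(w)=\frac{\|K(\beta-\beta^0)\|_2^2}{2\tau}.$$

For bounded $w$, equation (4) and the independence of the $v_l$ give two facts:

(a) If $A_\eta w=g_\eta$, then $E(w)=O(\eta)$.

(b) If $E(w)$ is bounded, then $\langle v_l,\beta-\beta^0\rangle=O(\eta^{2p-2l-1/2})$ for $l<p$. In particular, $Aw\to g$.

Let $w^s$ minimize $E+\ell_s$ over $\mathcal O$. Eventually $\|w^s-w^0\|\le\operatorname{diam}\Pi+1$. Otherwise, take the point at exactly this distance from $w^0$ on the segment to $w^s$. By convexity, its value of $E+\ell_s$ is at most $\ell_s(w^0)$, so $E$ is bounded there. By (b), its cluster points lie in $\Pi$, which is impossible at that distance from $\bar w$.

Hence $w^s$ and $E(w^s)$ are bounded, and the cluster points of $w^s$ lie in $\Pi$. By (a), their limiting cost is at most that of any point of $\Pi\cap\operatorname{int}\mathcal O$. This set is dense in $\Pi$, so they are optimal. By Step 1, $Z_{p-1}(w^s)\to\omega_j$.

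In the expansion (4) of $\langle k_*,\beta^s\rangle$, the terms with $l<p$ sum to $O(\eta^{p+1/2})$, by (5) and (b). Using (3) with $i=p$, we obtain

$$\Gamma\langle k_*,\beta^s\rangle\to\omega_j,\qquad\text{where }\Gamma=\frac{q^{p(p+1)/2-1}}{\kappa_p\eta^p}.\tag{6}$$

The factor $\Gamma$ does not depend on $j$.

**Step 4:** Choosing the labels.

Write $\ell_s=(b+\frac s2\sigma)^\top\beta$. The gradient of $E+\ell_s$ with respect to $\beta$ at the optimum is

$$\nu=K^2(\beta^s-\beta^0)/\tau+b+\tfrac s2\sigma.$$

Optimality gives $\sigma_a\nu_a\ge0$ and $\nu_a\beta^s_a=0$. By convexity,

$$\sum_a|\nu_a||\beta^0_a|=\nu^\top(\beta^0-\beta^s)\le\ell_s(w^0)-\ell_s(w^s).$$

Since $w^0$ tends to an interior point of $\mathcal O$, it follows that $\nu=O(1)$. Choose $t=O(1)$ with $t\ge1+\|\nu\|_\infty$ for all $j$ and $\omega$. Set

$$y=K\beta^0-\tau K^{-1}(b-t\sigma),\qquad\lambda_1=\tau(t+s/2).$$

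Then $K(y-K\beta^s)=\lambda_1\sigma-\tau\nu\in\lambda_1\partial\|\beta^s\|_1$. So $\beta^s$ solves (1) with $\lambda_2=0$. The labels do not depend on $\omega$, and $\lambda_1$ does not depend on $j$.

By (4) and the choice of $g_\eta$, we have $K\beta^0=O(\eta^{2L-1})$. The other term of $y$ is $O(\eta^{4p+1-2M})=O(\eta^{2L+3})$. Since $2L-1-p\ge1$, we get $\Gamma y=O(\eta)$.

Finally, multiply $y$ and $\lambda_1$ by $2\Gamma$. This multiplies the solution by $2\Gamma$. The labels now tend to zero, while by (6) the predictions at $x^*$ tend to $2\omega_j$. $\square$

### B.3 Proof of Theorem 3.4

Put $D=2r-1$ and write $\psi(t)=\sum_{l<r}a_lt^{2l}+at^D+O(t^{D+1})$, with $a\ne0$.

**Step 1:** Reduction to splines.

Fix $M\ge2r$ distinct nodes $\xi_i$. A vector $f\in\mathbb R^M$ has a unique natural spline interpolant

$$\pi(x)+\sum_i(Qf)_i(x-\xi_i)_+^D,\qquad\deg\pi<r,\qquad\sum_i(Qf)_i\xi_i^l=0\ \ (l<r).$$

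This defines a matrix $Q$. The interpolant has degree less than $r$ on both unbounded intervals. Let $K_\eta$ be the Gram matrix of the inputs $\eta\xi_i$. We claim that

$$2a\eta^DK_\eta^{-1}\to Q\qquad(\eta\to0).\tag{7}$$

Let the columns of $U$ be the basis dual to $(\xi_i^l)_i$, $0\le l<M$. Let $U_\perp$ consist of the columns with $l\ge r$. Put $S=\operatorname{diag}(\eta^{\min(l,D/2)})$ and $\mathsf D=(|\xi_i-\xi_{i'}|^D)$. The expansion of $\psi$ gives

$$S^{-1}U^\top K_\eta US^{-1}=\begin{pmatrix}G&0\\0&aU_\perp^\top\mathsf DU_\perp\end{pmatrix}+O(\eta^{1/2}).$$

Here $G$ is the Gram matrix of the functions $(i\upsilon)^l/l!$, $l<r$, in $L_2(\mu)$. Both blocks are definite by Appendix A. Therefore

$$a\eta^DK_\eta^{-1}\to U_\perp(U_\perp^\top\mathsf DU_\perp)^{-1}U_\perp^\top.$$

The limit sends $f$ to the coefficients of its natural interpolant in the functions $|x-\xi_i|^D$. Since $|t|^D=2t_+^D-t^D$, these coefficients are $Qf/2$. This proves (7). It also shows that $Q$ is symmetric and semidefinite, and that its null space consists of the polynomials of degree less than $r$.

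Repeat input $i$ exactly $W_i$ times, and take $\lambda_1=2|a|\eta^D\lambda$ and $\lambda_2=0$. By (7) and strong convexity in $f$, the fitted values of (1) converge to the minimizer of

$$\tfrac12\sum_iW_i(y_i-f_i)^2+\lambda\|Qf\|_1.\tag{8}$$

The prediction at a further point $\eta\Xi$ converges to the value of the natural interpolant at $\Xi$. To see this, apply (7) with $\Xi$ added as a node. Each of the two values is determined by the vanishing of the coefficient at that node, and the corresponding diagonal entry of $Q$ is nonzero.

For small $\eta$, a translate of all these inputs lies in $I$. It therefore suffices to shatter with problem (8).

**Step 2:** Imposing constraints through the labels.

Call each node *open*, a *gate*, or *closed*. Let $\sigma_i\in\{\pm1\}$ at open nodes, $\sigma_i=1$ at gates, and $\sigma_i=0$ at closed nodes. Given $y^0$ and $s$, let $g$ minimize

$$\tfrac12\sum_iW_i(g_i-y^0_i)^2+s\,\sigma^\top Qg,\quad\text{with }(Qg)_i\ge0\text{ at gates and }(Qg)_i=0\text{ at closed nodes}.\tag{9}$$

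Write $W=\operatorname{diag}(W_i)$. There is a multiplier $\nu$ with $W(g-y^0)+Q(s\sigma+\nu)=0$. It vanishes at open nodes. At gates it satisfies $\nu_i\le0$ and $\nu_i(Qg)_i=0$.

Suppose that $t>|s|+\|\nu\|_\infty$. Suppose also that $Qf^0$ is supported on the open nodes, with $\sigma_i(Qf^0)_i\ge|(Qg)_i|$ there. Then $f=f^0+g$ solves (8) for

$$y=y^0+f^0+tW^{-1}Q\sigma,\qquad\lambda=t+s.\tag{10}$$

Indeed, $W(f-y)+Q(\lambda\sigma+\nu)=0$, and $\lambda\sigma+\nu$ is a subgradient of $\lambda\|\cdot\|_1$ at $Qf$.

**Step 3:** A chain of blocks.

Index the instances by $j=0,\dots,n-1$. Instance $j$ has unit weights and the following nodes.

- *Joints* lie at $0,2,\dots,2j$. Each is a cluster of $D$ open nodes with spacing $\zeta$ and sign $+1$.
- *Block* $i$, for $1\le i\le j$, has a gate at $2i-1$ and closed nodes at $2i-1\pm x_l$, where $0<x_1<\dots<x_r<1$.
- The *head*, left of $0$, has $r-1$ closed nodes followed by open nodes $u_1<\dots<u_r$. The signs of the open nodes alternate and end in $-1$. The head is the same for all $j$.
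- The *tail*, right of the last joint, has $r-1$ closed nodes.

There are $4rj+5r-3\le4rn+r$ nodes. Let $y^0=b_i/D$ on joint $i\ge1$, with $b_i$ chosen in Step 4, and let $y^0=0$ elsewhere.

We first solve (9) with each cluster collapsed to one node of weight $D$, at which the spline is only required to be continuous. Step 5 justifies this. Write $z_i=g(2i)$.

On $(-\infty,0]$, the spline is freely parametrized by its $2r-1$ head values and $z_0$. The entries of $Qg$ sum to zero, so $\sigma^\top Qg=-2\sum_{\sigma_i=-1}(Qg)_i$. This equals $-\kappa z_0$ plus a linear form in the head values, where $\kappa=2/|u_r|^D$. The head values therefore decouple from the rest.

On the tail, the optimum is the polynomial of degree less than $r$ that equals $z_j$ at $2j$ and vanishes at the tail nodes.

Now center a block at $0$ and split the spline into its even and odd parts. These lie in

$$\operatorname{span}\{1,x^2,\dots,x^{D-1},|x|^D\}\quad\text{and}\quad\operatorname{span}\{x,x^3,\dots,x^D\}.$$

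The gate requires the coefficient of $|x|^D$ to be nonnegative. By Descartes' rule of signs, each part is determined by its values at $x_1,\dots,x_r,1$.

Minimize $\frac14\big(h(0)^2+2\sum_lh(x_l)^2\big)$ subject to $h(1)=1$. Call the minimum $A'$ on the even space, $A$ on the even polynomials in that space, and $B$ on the odd space. We can arrange that

$$A'<B<A.$$

The inequality $B<A$ follows on replacing $h(x)$ by $xh(x)$. For $r=1$, take $x_1=1/2$, which gives $A'=1/12$ and $B=1/8$. For $r\ge2$, fix $x_2,\dots,x_r$ and let $x_1\to0$. The even function with no constant term that vanishes at $x_2,\dots,x_r$ gives $A'=O(x_1^4)$. An odd function is $xP(x^2)$ with $\deg P<r$ and $P(1)=1$. The points $x_l^2$ stay separated, so $B=\Omega(x_1^2)$.

Since $A'<A$, the optimal even function has a nonzero coefficient of $|x|^D$. The gate is thus slack for one sign of $z_{i-1}+z_i$ and binding for the other. Problem (9) reduces to minimizing

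$$\Phi_j(z)=\frac D2\sum_{i=0}^jz_i^2+\frac12\sum_{i=1}^j\Big[A_\pm(z_{i-1}+z_i)^2+B(z_{i-1}-z_i)^2\Big]-\sum_{i=1}^jb_iz_i-\kappa sz_0.$$

Here the subscript $\pm$ is the sign of $z_{i-1}+z_i$, and $\{A_+,A_-\}=\{A,A'\}$. The function $\Phi_j$ is $C^1$ and $1$-strongly convex.

**Step 4:** Realizing all sign patterns.

Let $b_i=\operatorname{sign}(A_+-B)\,\theta^i$, where $\theta>0$ is a small constant. In this step, $\theta$ and all implied constants are independent of $n$. We claim that for every $\omega$ there is $s=O(1)$ such that, for every $j<n$, the minimizer $\tilde z$ of $\Phi_j$ satisfies

$$\tilde z_i=O(\theta^{i+1})\ \ (i\le j),\qquad\omega_{j+1}\tilde z_j\ge c\,\theta^{j+1},\tag{11}$$

with a constant $c>0$.

Put $d_i=A_{\omega_i}-B$ and $h_i=A_{\omega_i}+B$. The ratio $b_i/d_i$ has sign $\omega_i$. Set $z_n=0$, and for $i=n,\dots,1$ define $z_{i-1}$ by

$$d_iz_{i-1}+(D+h_i+h_{i+1})z_i+d_{i+1}z_{i+1}=b_i,$$

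omitting terms with index $n+1$. For small $\theta$, backward induction gives $z_{i-1}=\omega_i\theta^i(1+O(\theta))/|d_i|$. Define $s$ by $\kappa s=(D+h_1)z_0+d_1z_1$.

Let $H_j\succeq I$ be the Hessian of $\Phi_j$ with the block signs frozen at $\omega_1,\dots,\omega_j$. The vector $(z_0,\dots,z_j)$ satisfies the stationarity equations of this quadratic, except that the last equation lacks the term

$$\rho=h_{j+1}z_j+d_{j+1}z_{j+1}.$$

This term is $O(\theta^{j+1})$ and has sign $\omega_{j+1}$. The frozen quadratic is therefore minimized at $\tilde z=(z_0,\dots,z_j)+\rho H_j^{-1}\mathbf e_j$.

For $1\le i\le j$, the sum $\tilde z_{i-1}+\tilde z_i=z_{i-1}+O(\theta^{i+1})$ has sign $\omega_i$. So $\tilde z$ is also stationary for $\Phi_j$, and hence minimizes it. Both terms of $\tilde z_j=z_j+\rho(H_j^{-1})_{jj}$ have sign $\omega_{j+1}$. This proves (11).

**Step 5:** Restoring the clusters and extrapolating.

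For $r=1$, each cluster is already a single node. In general, the polynomial pieces on the two sides of a cluster differ by an element of $\operatorname{span}\{(x-\xi)^D:\xi\text{ in the cluster}\}$. Divided differences in $\xi$ give a basis of this space, with coefficients $O(\zeta^{1-D})$. As $\zeta\to0$, it converges to a basis of the polynomials of degree at most $D$ that vanish at the joint.

Shifting the pieces by constants $O(\zeta)$ across each joint therefore gives a linear bijection from the collapsed splines to the natural splines with knots at the open nodes and gates. It preserves the coefficients at the head and the gates. It changes all node values by $O(\zeta)$, including those inside a cluster, where the correction is $O(\zeta^{1-D}\zeta^D)$.

Node values determine a collapsed spline, so the limiting problem is strictly convex and the minimizers of (9) converge. Fix a small $\zeta$. By (11), the coefficient of $x^{r-1}$ in the tail of $g$ has sign $(-1)^{r-1}\omega_{j+1}$, for all $j$ and $\omega$.

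It remains to choose $f^0$. The nodes $u_1,\dots,u_r$ and the first joint node carry alternating signs. Their $r$-th divided difference is thus a vector with signs $\sigma$ and vanishing moments of order less than $r$. Take a second vector with these vanishing moments, supported on the open nodes and equal to $1$ at all joint nodes. Adding a large multiple of the first gives signs $\sigma$ at all open nodes. A large multiple of the sum serves as $Qf^0$. Subtracting a polynomial of degree less than $r$ makes $f^0$ vanish on the tail.

Take one large $t$ for all $j$ and $\omega$. By (10), the solution of (8) agrees with $g$ on the tail. Let $Y$ bound all the labels.

If $r=1$, the tail is the constant $\tilde z_j$, which gives a positive margin. If $r\ge2$, choose $\Xi$ so large that $(-1)^{r-1}\omega_{j+1}g(\Xi)>Y$ for all $j$ and $\omega$. In both cases, multiply the labels by $(-1)^{r-1}/Y$, divide $\lambda$ by $Y$, and apply Step 1. $\square$

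## C Lemmas and proof details for Section 4

### C.1 Proof of Lemma 4.1

Let $J_\lambda$ be the objective in (1) and $F(\lambda)$ its minimum. Optimality gives

$$J_\lambda(\beta)-F(\lambda)\ge\tfrac12\|K(\beta-\beta_\lambda)\|_2^2.$$

So $K\beta_\lambda$ is unique. If $\lambda\le\lambda'$ coordinatewise, then $J_\lambda\le J_{\lambda'}$, and hence

$$\|K(\beta_\lambda-\beta_{\lambda'})\|_2^2\le2\big(F(\lambda')-F(\lambda)\big).\tag{12}$$

Minimizers are locally bounded on $\Lambda$, so $F$ is continuous. Comparing two parameters with their coordinatewise maximum in (12) shows that $K\beta_\lambda$ is continuous. The inequality $|\sum_i\Delta_ik(x,x_i)|^2\le k(x,x)\Delta^\top K\Delta$ then gives uniqueness and continuity of the predictions.

For labels in $[-1,1]$, each of $F(\lambda)$, $\lambda_1\|\beta_\lambda\|_1$ and $\lambda_2\|\beta_\lambda\|_2^2$ lies in $[0,m/2]$. Consider the curves $\{(t,\rho t^2):t>0\}$. Let $\rho$ range over the nonnegative multiples of $\alpha^2/m^2$, up to the first multiple $\rho^*\ge m^2/\alpha^4$. There are $O(m^4/\alpha^6)$ such curves.

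Every $\lambda$ can be raised to one of these curves while increasing $F$ by at most $\alpha^2$:

- If $\lambda_2\le\rho^*\lambda_1^2$, raise $\lambda_2$ to the next curve. The increase is at most $\alpha^2\lambda_1^2\|\beta_\lambda\|_1^2/m^2\le\alpha^2$.
- Otherwise raise $\lambda_1$ to $\sqrt{\lambda_2/\rho^*}$. The increase is at most $\sqrt{m\lambda_2/\rho^*}\,\|\beta_\lambda\|_2\le\alpha^2$.

By (12), this moves $\lambda$ by at most $\sqrt2\alpha$ in $d$.

Along each curve, the average of $F$ over the training sets is nondecreasing. So the curve splits into $O(m/\alpha^2)$ arcs on which this average varies by at most $\alpha^2$. Each arc has $d$-diameter at most $\sqrt2\alpha$. Grouping the parameters by the arc to which they are raised gives sets of diameter at most $3\sqrt2\alpha<5\alpha$. $\square$

### C.2 Proof of Lemma 4.2

Since $\psi\le\psi(0)$, we have $c:=-\psi'(0)>0$. We compare $k$ with $k_0(t)=ce^{-|t|}$, which satisfies $k_0-k_0''=2c\delta_0$. Constants $C$ below depend only on $\psi$ and $I$.

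**Step 1:** The Laplace kernel.

Let $\beta$ be supported on $X$, and put $u=k_0*\beta$. Then $u''=u$ between nodes, and $u$ decays exponentially outside them. Hence $u(t)=\int u\,d\pi_t$, where $\pi_t$ is a nonnegative measure of mass at most $1$ on the nodes adjacent to $t$. This measure does not depend on $\beta$. In particular,

$$\|u\|_\infty=\max_X|u|,\qquad k_0(x-t)=(k_0*\pi_t)(x)\quad(x\in X).\tag{13}$$

**Step 2:** The remainder.

Let $g(t)$ be $\psi(|t|)-k_0(t)$ multiplied by an even, smooth, compactly supported cutoff equal to $1$ on $[-|I|,|I|]$. The cusps cancel, so $g\in C^2$ and $g''''$ is a finite measure.

On $I$ we have $f:=k*\beta=u+v$, where $v=g*\beta$. Put $G=(g-g'')/(2c)$. Then

$$v=G*u=k_0*\gamma,\qquad\text{where }\gamma=(G-G'')*u/(2c).$$

Since $\|u\|_{L_1}\le(|I|+2)\|u\|_\infty$, it follows that

$$\sup_I|k*\beta|\le C\|k_0*\beta\|_\infty,\qquad\|\gamma\|_{L_1}\le C\|u\|_\infty.\tag{14}$$

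**Step 3:** Compactness.

By (14), it suffices to bound $\|u\|_\infty$ by a constant times $a:=\max_X|f|$. If no such bound holds, there is a sequence of pairs $(X,\beta)$ with $\|u\|_\infty=1$ and $a\to0$.

Put $\beta_2=-\int\pi_t\,\gamma(t)\,dt$ and $\beta_1=\beta-\beta_2$. Both are supported on $X$, and $\|\beta_2\|_1\le C$. By (13), $k_0*\beta_2=-v$ on $X$, so $k_0*\beta_1=f$ on $X$. Thus $\|k_0*\beta_1\|_\infty=a$.

Applying (14) to $\beta_1$ gives $|k*\beta_2|=|f-k*\beta_1|\le Ca$ on $X$. Therefore $\iint k\,d\beta_2\,d\beta_2\le Ca\to0$. By (2), every weak-$*$ cluster point of $\beta_2$ is zero. By equicontinuity, $k_0*\beta_2\to0$ uniformly on $I$. But then

$$1=\max_X|u|\le a+\sup_I|k_0*\beta_2|\to0,$$

a contradiction. $\square$

### C.3 Proof of Theorem 4.3

We use Appendix B.3 with $r=1$, $x_1=1/2$, $u_1=-1$, and $1/\theta$ an integer. Here $Qg$ lists the slope changes of the piecewise linear interpolant of $g$, extended by constants. All implied constants below are absolute.

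**Step 1:** Amplifying the last coordinate.

For instance $j$, put $\Xi=\Xi_j=C_0\theta^{-j-1}$, where $C_0\ge12/c$ is an integer and $c$ is the constant in (11). Append a gate at $2j+1$, with weight $1$ and $y^0=0$. Append an open node at $2j+1+\Xi$, with sign $+1$, weight $\Xi^{-2}$ and $y^0=-1$.

Write the values of $g$ at these two nodes as $u$ and $\Xi v-1$. They add $\frac12(u^2+v^2)$ to (9), and the new gate imposes

$$v-(1+1/\Xi)u\ge1/\Xi-z_j.$$

Minimizing over $u$ and $v$ adds $\frac\chi2(1/\Xi-z_j)_+^2$ to $\Phi_j$, where $\chi=(1+(1+1/\Xi)^2)^{-1}\in[1/5,1/2]$. At the new optimum $\hat z$, we have $v=\chi(1/\Xi-\hat z_j)_+$ and $|u|\le2v$.

By stationarity, $\hat z$ minimizes $\Phi_j(z)-vz_j$ with $v$ held fixed. Strong convexity gives $\|\hat z-\tilde z\|_2\le v$ and $\hat z_j\ge\tilde z_j$. Now apply (11).

- If $\omega_{j+1}=1$, then $\hat z_j\ge12/\Xi$. So $v=0$, and the value at the last node is $-1$.
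- If $\omega_{j+1}=-1$, then $(|\tilde z_j|-v)/5\le v\le(1/\Xi+|\tilde z_j|)/2$. So $2/\Xi\le v=O(1/\Xi)$, and the value at the last node lies between $1$ and a constant.

**Step 2:** Bounding the labels.

By (11) and Step 1, $g=O(1)$. Its slope changes are $O(1)$ at the head, $O(\theta^i)$ at joint $i$, and $O(1/\Xi)$ at the last node.

Choose $Qf^0$ equal to $C\theta^i$ at joint $i$, to $C/\Xi$ at the last node, and to minus their sum at the head. For a large constant $C$, this meets the requirement for (10). Normalize $f^0$ to vanish at the last node. Its slope is $O(\theta^i)$ just left of joint $i$, and $O(1/\Xi)$ on the final stretch of length $\Xi+1$. Hence $f^0=O(1)$.

The multiplier satisfies $Q\nu=W(y^0-g)-sQ\sigma=O(1)$ and vanishes at open nodes. Within each block, this is a fixed invertible system in three unknowns. At the appended gate it reads $(1+1/\Xi)\nu_i=O(1)$. So $\nu=O(1)$, and one constant $t$ serves all $j$ and $\omega$.

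The vector $Q\sigma$ vanishes at the last node, which is the only node whose weight differs from $1$. The labels (10) are therefore bounded by an absolute constant $Y\ge1$.

**Step 3:** Counting the training points.

Multiply all weights, and $\lambda$, by $\Xi_{n-1}^2$. The solutions of (8) do not change, and the weights become integers with sum at most $4n\,\Xi_{n-1}^2=2^{O(n)}$.

Multiply the labels by $-1/Y$, divide $\lambda$ by $Y$, and validate at the last node. Step 1 of Appendix B.3 now gives a shattering by $k$ with margin $1/(2Y)$. $\square$
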